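\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\mb}{\mathrm{mb}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\RCut}{\mathrm{RCut}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hL}{\widehat{L}}

\title{The Metric Backbone of a Network with Random Costs\\ Determines Its Laplacian up to a Factor $\log^2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

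\begin{document}
\maketitle

\begin{abstract}
The \emph{metric backbone} of a weighted graph keeps only the edges that lie on shortest paths. It is known to preserve the communities of weighted stochastic block models. We study what it preserves in an \emph{arbitrary} connected graph on $n$ vertices whose edge costs are independent and exponential, with arbitrary unknown rates. More generally, the hazard rate of each cost may vary by a bounded factor. Each edge is weighted by the inverse of its cost. The backbone itself can mislead: it can shrink a cut by a factor $n^{1/2+o(1)}$, which is the worst possible, and so display communities that do not exist. Nevertheless, we prove that an explicit matrix, computed from the backbone alone, approximates the Laplacian of the whole graph within a factor $O(\log^2 n)$ with high probability. It therefore approximates every cut and every eigenvalue. In the worst case no estimator does better, and for each of the sparser $\ell^p$ backbones, $p>1$, every estimator loses a polynomial factor. We also show that keeping the edges that are within a factor $1+\epsilon$ of being metric gives a spectral sparsifier of quality $O(\epsilon^{-1}\log^2 n)$, without any reweighting.
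\end{abstract}

\section{Introduction}

An edge of a graph with positive costs is \emph{metric} if no cheaper path joins its endpoints. The metric edges form the \emph{metric backbone}~\cite{simas}. The backbone carries exactly the information contained in the shortest-path distances, and it is defined without reference to cuts or eigenvalues. Yet in experiments it retains the communities of a network~\cite{correia}, often as well as a spectral sparsifier with the same number of edges~\cite{dcgt}.

Dreveton, Chucri, Grossglauser and Thiran~\cite{dcgt} explained this for the weighted stochastic block model (wSBM) with a fixed number of blocks. Typical distances in that model are all of the same order, so the backbone thins all parts of the graph at comparable rates. The argument does not extend to networks with hubs, an underlying geometry, or communities at many scales. This leaves a general question open: \emph{how much do the shortest paths of a network reveal about its cuts and its spectrum?}

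For adversarial costs they reveal almost nothing. Join the centers of two stars with $n/2$ vertices each, and give every edge cost $1$. Adding all edges between the leaves of different stars, at cost $4$, erases the two communities and leaves the backbone unchanged.

We answer the question when the graph and the scale of every cost are adversarial, but the costs themselves are independent and exponential, or have hazard rates that are constant up to a bounded factor (Assumption~\ref{ass}). Let $L$ be the Laplacian of the graph in which each edge is weighted by its inverse cost. The following statements hold with high probability.
\begin{enumerate}
\item \emph{The backbone can invent communities.} Its Laplacian can be smaller than $L$ by a factor $n^{1/2+o(1)}$, and the exponent is sharp (Proposition~\ref{prop:hubs} and Theorem~\ref{thm:sparsifier}).
\item \emph{The backbone still determines the true cuts.} A parameter-free correction, computed from the backbone alone, recovers $L$ within a factor $O(\log^2 n)$ on every graph (Theorem~\ref{thm:main}). This is our main result. Spectral clustering then recovers any balanced partition that is separated by more than this factor (Corollary~\ref{cor:clustering}).
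\item \emph{The factor is optimal, and the metric backbone is critical.} No estimator achieves $o(\log^2 n)$ on all graphs. If paths are measured in $\ell^p$ norm with $p>1$, which gives a sparser backbone, every estimator loses a factor $n^{1-1/p-o(1)}$ on some graph (Theorem~\ref{thm:lower}).
\item \emph{A few more edges make the correction unnecessary.} The edges whose cost is at most $1+\epsilon$ times the distance between their endpoints approximate $L$ within a factor $O(\epsilon^{-1}\log^2 n)$, with their original weights (Theorem~\ref{thm:sparsifier}). For exactly exponential costs, $O(\epsilon^{-2}\log n)$ independent backbones determine the Laplacian of the rates within $1\pm\epsilon$ (Theorem~\ref{thm:snapshots}).
\end{enumerate}

Section~\ref{sec:results} states these results, Section~\ref{sec:previous} relates them to earlier work, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the appendix.

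\paragraph{Notations}
We write $\chi_U$ for the indicator vector of a set $U$ of vertices, and $\chi_u=\chi_{\{u\}}$. For an edge $e=\{u,v\}$ we let $b_e=\chi_u-\chi_v$, with an arbitrary orientation. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite (psd), and $\lambda_1(A)\le\lambda_2(A)\le\cdots$ are the eigenvalues of $A$. The letter $K$ denotes a constant that depends only on the parameter $\kappa$ of Assumption~\ref{ass} and may change from line to line. An event holds with high probability (whp) if its probability tends to $1$ as $n\to\infty$, uniformly over the graph and the rates.

\section{The Metric Backbone of Arbitrary Networks}
\label{sec:results}

\subsection{Definitions and Main Notations}

Let $G=(V,E,c)$ be a connected simple graph with $n\ge3$ vertices and costs $c_e>0$. We denote by $C(u,v)$ the cost of a shortest path from $u$ to $v$, and we write $C_e=C(u,v)$ for $e=\{u,v\}$.

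\begin{definition}
For $\epsilon\in[0,1]$, let $G^{\mb}_\epsilon$ be the subgraph with edge set $E^{\mb}_\epsilon=\{e\in E: c_e\le(1+\epsilon)C_e\}$ and the original costs. The \emph{metric backbone} $G^{\mb}$, with edge set $E^{\mb}$, is the case $\epsilon=0$.
\end{definition}

The edge set $E$ is deterministic and arbitrary. Only the costs are random.

\begin{assumption}[Condition on the costs]
\label{ass}
The costs are independent, and $\pr(c_e>t)=\exp(-\int_0^t h_e(s)\,ds)$. There are numbers $w_e>0$, called \emph{rates}, and a constant $\kappa\ge1$ such that the hazard rates satisfy
\[
w_e\le h_e(t)\le\kappa w_e\qquad\text{for all } e\in E \text{ and } t>0.
\]
\end{assumption}

The case $\kappa=1$ is $c_e\sim\Exp(w_e)$. No relation between the rates of different edges is assumed. We consider three Laplacians:
\[
L=\sum_{e\in E}\frac{b_eb_e^T}{c_e},\qquad
L^{\mb}=\sum_{e\in E^{\mb}}\frac{b_eb_e^T}{c_e},\qquad
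L_w=\sum_{e\in E}w_e\,b_eb_e^T.
\]
We define $L^{\mb}_\epsilon$ from $E^{\mb}_\epsilon$ in the same way. The matrix $L$ describes the observed network with proximities $1/c_e$, and $\chi_U^TL\chi_U$ is the weight of the cut $(U,V\setminus U)$. The matrix $L_w$ describes the underlying network. For i.i.d.\ costs it is a multiple of the Laplacian of the unweighted graph.

The \emph{distortion} $\dist(A,B)$ between two psd matrices is the infimum of all $D\ge1$ such that $aB\preceq A\preceq aDB$ for some $a>0$.

\begin{remark}
Our bounds are uniform in the rates. Those that do not mention $w$ therefore remain true if Assumption~\ref{ass} only holds conditionally on latent variables. This covers independent costs that are mixtures of exponentials, such as $c_e=1/p_e-1$ with $p_e$ uniform on $(0,1)$.
\end{remark}

We will use the following auxiliary fact.

\begin{proposition}
\label{prop:size}
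Under Assumption~\ref{ass}, whp $\sum_e w_eC_e\le Kn\log n$ and $|E^{\mb}|\le|E^{\mb}_1|\le Kn\log n$.
\end{proposition}

\subsection{Spurious Communities}

In the complete bipartite graph $K_{2,n-2}$, every set of $j\le n/2$ vertices has at least $j$ outgoing edges. This graph has no communities, but its backbone has two.

\begin{proposition}
\label{prop:hubs}
Let $G=K_{2,n-2}$ with independent $\Exp(1)$ costs. Whp there is a set $U$ of $(1/2+o(1))n$ vertices whose cut contains half of the edges of $G$, but at most $\sqrt n\log^2n$ edges of $G^{\mb}$. Moreover,
\[
\chi_U^TL\chi_U\ge n\qquad\text{and}\qquad\chi_U^TL^{\mb}\chi_U\le\sqrt n\log^2n.
\]
\end{proposition}

The two hubs are at distance about $n^{-1/2}$. Any other vertex can keep both of its edges only if their costs differ by at most this distance. The backbone thus consists of two stars joined by about $\sqrt n$ edges.

The example also suggests a repair. Each of these $\sqrt n$ edges survives through a coincidence of probability about $n^{-1/2}$, and the coincidence is visible in the backbone. Each of them is therefore evidence of about $\sqrt n$ similar edges that were deleted.

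\subsection{Recovering the Laplacian from the Metric Backbone}

\begin{definition}
Let $e=\{u,v\}\in E$ and $f=\{u',v'\}\in E^{\mb}\setminus\{e\}$. Label the endpoints so as to minimize the \emph{offset}
\[
\ell(e,f)=C(u,u')+C(v,v').
\]
We call $f$ a \emph{twin} of $e$ if $\ell(e,f)\le c_f/5$. In that case we set $\delta_{ef}=(\chi_u-\chi_v)-(\chi_{u'}-\chi_{v'})$.
\end{definition}

Among the twins of $e$ with cost less than $t$, let $f_e(t)$ be the one with the smallest offset, with ties broken in favor of the cheapest. Let $\ell_e(t)>0$ be this offset, and let $\ell_e(t)=\infty$ if there is no such twin. Finally, let
\[
\Lambda_e(t)=\int_0^t\frac{ds}{\ell_e(s)}.
\]
For $e\in E^{\mb}$, all these quantities are functions of $G^{\mb}$.

\begin{algo}[Corrected backbone Laplacian]
\label{algo}
The input is $G^{\mb}$.
\begin{enumerate}
\item Set $T=0$.
\item For each $e\in E^{\mb}$ with $\ell_e(c_e)<\infty$ and $\Lambda_e(c_e)\le1$, let $f=f_e(c_e)$ and add $\delta_{ef}\delta_{ef}^T/\ell(e,f)$ to $T$.
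\item Return $\hL=(\log n)\,L^{\mb}+T$.
\end{enumerate}
\end{algo}

The algorithm knows neither $E$, nor $w$, nor $\kappa$. Given the distances, it takes $O(|E^{\mb}|^2)$ operations, and $\hL$ has $O(|E^{\mb}|)$ nonzero entries.

\begin{theorem}
\label{thm:main}
Let $G$ be any connected graph whose costs satisfy Assumption~\ref{ass}. With probability at least $1-n^{-3}$, the output of Algorithm~\ref{algo} satisfies
\begin{equation}
\label{eq:structure}
K^{-1}\big(L_w+(\log n)L^{\mb}\big)\preceq\hL\preceq K\big(L_w+(\log n)L^{\mb}\big)
\end{equation}
and
\begin{equation}
\label{eq:main}
\frac{1}{K\log n}\,L\preceq\hL\preceq(K\log n)\,L.
\end{equation}
In particular, $\dist(L,\hL)=O(\log^2n)$.
\end{theorem}

Thus the shortest-path distances determine all cuts, eigenvalues and effective resistances of $G$ simultaneously, each within a factor $O(\log n)$ in either direction.

To prove Theorem~\ref{thm:main}, we let each edge arrive at the time given by its cost. An edge $e$ enters the backbone if and only if it arrives by time $C_e$. For a deleted edge, consider the \emph{window} between the arrival of the most expensive edge $f$ of its shortest path and the time $C_e$. If the window is a constant fraction of $C_e$, edges like $e$ are sampled often enough to be represented in $L^{\mb}$. Otherwise $f$ is a twin of $e$, and only the difference $\delta_{ef}$ remains to be represented. The key fact is that the length of the window equals the offset $\ell(e,f)$. The weight $1/\ell(e,f)$ therefore compensates exactly for the shortness of the window, and each correction term is still dominated by $L^{\mb}$. A matrix martingale inequality turns this into a bound in all directions at once. The proof is in Appendix~\ref{app:main}.

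\begin{remark}
The matrix $\hL$ need not be a graph Laplacian. By~\eqref{eq:structure} it is within a constant factor of one. A semidefinite program in the edge weights therefore finds a weighted graph that satisfies~\eqref{eq:main} with a larger $K$.
\end{remark}

\subsection{Optimality}

For $p>0$, the \emph{$\ell^p$ backbone} $G^{(p)}$ consists of the edges that are metric for the costs $c_e^p$, with their original costs~\cite{simas,pereira}. These graphs shrink as $p$ grows, and $G^{(1)}=G^{\mb}$. An \emph{estimator} is any measurable map $\Psi$ from weighted graphs to psd matrices indexed by their vertices.

\begin{theorem}
\label{thm:lower}
Let $\Psi$ be any estimator.
\begin{enumerate}
\item[(a)] For every $\epsilon\in[0,1]$, there are graphs with independent exponential costs for which whp
\[
\dist\big(L,\Psi(G^{\mb}_\epsilon)\big)=\Omega(\log^2n).
\]
\item[(b)] For every fixed $p>1$, there are graphs with independent exponential costs for which whp
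\[
\dist\big(L,\Psi(G^{(p)})\big)=\Omega\big((n/\log n)^{1-1/p}\big).
\]
\end{enumerate}
\end{theorem}

For $p\le1$, the graph $G^{(p)}$ contains $G^{\mb}$ and hence determines it. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore show that, under Assumption~\ref{ass}, the $\ell^p$ backbone determines the Laplacian of every network up to a polylogarithmic factor \emph{if and only if $p\le1$}. For $p>1$, the loss affects even a single bisection.

\begin{example}
Fix $1<p<2$. Take $K_{2,n-2}$ with $\Exp(1)$ costs, and join the hubs by an edge with cost $\Exp(n^{1/p}\log n)$. Whp this edge costs at most $s=n^{-1/p}(\log n)^{-1/2}$. At any other vertex, the two costs $x<y$ are such that $x\sim\Exp(2)$ and $y-x\sim\Exp(1)$ are independent. Since $(x^p+s^p)^{1/p}\le x+s^px^{1-p}$, we have
\[
\pr(y^p\le x^p+s^p)\le s^p\,\E x^{1-p}=o(1/n).
\]
So whp $G^{(p)}$ is a double star. Its law is within total variation $o(1)$ of the law obtained from a second network, in which each vertex is joined to a single random hub at rate $2$. The second network has a nearly balanced cut of total rate $n^{1/p}\log n=o(n)$. In the first network all such cuts have rate $\Omega(n)$. No test based on $G^{(p)}$ tells the two apart.
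\end{example}

\subsection{The Backbone as a Spectral Sparsifier}

The same method bounds the distortion of the uncorrected backbone. Let $\Delta=\max_u\sum_{e\ni u}w_e$ and $C_{\max}=\max_{e\in E}C_e$.

\begin{theorem}
\label{thm:sparsifier}
Suppose that Assumption~\ref{ass} holds, and let $\epsilon\in(0,1]$. Then whp
\begin{enumerate}
\item[(a)] $L^{\mb}\preceq L\preceq K\min\{\sqrt n,\,1+\Delta C_{\max}\}\,(\log^2n)\,L^{\mb}$;
\item[(b)] $L^{\mb}_\epsilon\preceq L\preceq K\epsilon^{-1}(\log^2n)\,L^{\mb}_\epsilon$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:hubs}, the factor $\sqrt n$ is sharp up to logarithms. The other term in the minimum shows that a polynomial loss requires a vertex whose total rate is very large on the scale of the distances. For instance, $\Delta C_{\max}=O(\log n)$ whp in bounded-degree graphs with unit rates, and in the wSBM with exponential costs~\cite[Lemma~1]{dcgt}. Part (b) shows that any fixed tolerance removes the polynomial loss on every graph, with $O(n\log n)$ edges. Its dependence on $n$ is optimal by Theorem~\ref{thm:lower}(a).

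The logarithmic factors disappear if the same network is observed with several independent sets of costs.

\begin{theorem}
\label{thm:snapshots}
Let $\epsilon\in(0,1)$ and $s\ge K\epsilon^{-2}\log n$. Draw $s$ independent sets of independent costs $c^{(j)}_e\sim\Exp(w_e)$, with distances $C^{(j)}$. Let $N_e$ be the number of the $s$ backbones that contain $e$, and let $\widehat w_e=N_e/\sum_jC^{(j)}_e$. Then whp
\[
(1-\epsilon)L_w\preceq L_{\widehat w}\preceq(1+\epsilon)L_w.
\]
\end{theorem}

\subsection{Recovering Communities}

Let $z\in[k]^n$ be a partition into $k<n$ clusters $\Gamma_1,\dots,\Gamma_k$, whose sizes lie between $n_{\min}\ge1$ and $n_{\max}$. Its ratio cut for a matrix $A$ is $\RCut_A(z)=\sum_a\chi_{\Gamma_a}^TA\chi_{\Gamma_a}/|\Gamma_a|$. The loss $\loss(z,\hat z)$ is the fraction of vertices misclassified by $\hat z$, minimized over permutations of the labels.

\begin{corollary}
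\label{cor:clustering}
Suppose that Assumption~\ref{ass} holds, and fix $z$. Let $\hat z$ be a $2$-approximate $k$-means clustering of the rows of the matrix formed by the first $k$ eigenvectors of $\hL$. Then whp, both for $A=L$ and for $A=L_w$,
\[
\loss(z,\hat z)\le K\,\frac{n_{\max}}{n_{\min}}\,\frac{\RCut_A(z)}{\lambda_{k+1}(A)}\,\log^2n.
\]
\end{corollary}

No generative model for the edges is needed, and $k$ may grow with $n$.

\section{Comparison with Previous Work}
\label{sec:previous}

\subsection{Backbones and First-Passage Percolation}

The rigorous results on backbones that we know of concern nearly homogeneous graphs. They build on Janson's analysis of the complete graph~\cite{janson}. Van Mieghem and Wang~\cite{vanmieghem} express the probability that an edge is metric through the law of the distance between its endpoints. Frieze and Pegden~\cite{frieze} show that the backbone of a dense, almost regular expander has about $\frac12n\log n$ edges.

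The closest work is~\cite{dcgt}. It estimates the density of the backbone between any two blocks of a wSBM, and proves that spectral clustering is consistent under a balance condition and a rank condition. Our results hold for every graph and control all cuts at once, including cuts that depend on the costs. They do not contain those of~\cite{dcgt}, which handle a constant ratio between the densities within and between blocks. Corollary~\ref{cor:clustering} needs a separation larger than $\log^2n$.

The graphs $G^{\mb}_\epsilon$ and $G^{(p)}$ have been studied empirically as sparsifiers~\cite{soriano,pereira}. In particular, \cite{soriano} observed that nearly metric edges matter for spreading processes. To our knowledge, Theorem~\ref{thm:sparsifier}(b) is the first spectral guarantee for that method.

Lyons, Pemantle and Peres~\cite{lpp} proved that, for independent $\Exp(w_e)$ costs on any graph, $\E\,C(u,v)$ is at least the effective resistance between $u$ and $v$ for the conductances $w$. We use this only in Theorem~\ref{thm:snapshots}.

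\subsection{Spectral Sparsification}

Spielman and Srivastava~\cite{ss} sample edges by effective resistance. Kapralov and Panigrahy~\cite{kp}, Koutis~\cite{koutis}, and Baumann and Z\"ocklein~\cite{bz} replace resistances by distance computations. These algorithms see the whole graph, sample from it repeatedly, and reweight by known probabilities. Algorithm~\ref{algo} sees a single shortest-path metric and knows no sampling probability. Theorem~\ref{thm:snapshots} is close in spirit to~\cite{kp}. The proof of Proposition~\ref{prop:size} uses the greedy spanner~\cite{althofer} and parallels the bound on robust connectivities in~\cite{kp}.

Revealing edges by increasing cost resembles online row sampling~\cite{cmp}. Our Lemma~\ref{lem:matrix} uses the trace-exponential method of Ahlswede and Winter~\cite{aw} with a normalization that changes over time. Goranci et al.~\cite{goranci} proved a Freedman-type inequality with such a normalization for online sparsification. We give a direct proof of the continuous-time version that we need. Treating deleted edges as censored observations follows the counting-process approach to survival analysis~\cite{aalen}, and the weights in $T$ are a form of inverse-probability weighting. The step from Theorem~\ref{thm:main} to Corollary~\ref{cor:clustering} is standard~\cite{lei,psz}.

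\section{Conclusion}
\label{sec:conclusion}

With independent costs of exponential type, the metric backbone of any network determines its Laplacian up to the optimal factor $\Theta(\log^2n)$, and no $\ell^p$ backbone with $p>1$ does so up to any polylogarithmic factor. The backbone may hide this information in near ties between edges. Algorithm~\ref{algo} extracts it, and keeping the nearly metric edges avoids the problem.

Our results do not cover costs that are deterministic functions of the graph or of a point cloud, such as the Jaccard and kernel costs in the experiments of~\cite{dcgt}. The lower bound $\log^2n$ concerns the whole Laplacian. We do not know the best factor for cuts alone, or the smallest separation that Corollary~\ref{cor:clustering} could allow.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Throughout the appendix, $\beta=8\log n$. Almost surely the costs are distinct and shortest paths are unique. We say that the edge $e$ \emph{arrives} at time $c_e$. A process is \emph{predictable} if its value at time $t$ is a measurable function of $t$ and of the pairs $(e,c_e)$ with $c_e<t$.

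\subsection{A matrix inequality}

\begin{lemma}
\label{lem:matrix}
Let $(c_i)$ be finitely many independent positive random variables with hazard rates $h_i$. Let $X_i(t)$ and $Z(t)$ be predictable psd matrices of size $d\times d$ with $X_i(t)\preceq Z(t)$. Suppose that $Z$ is nondecreasing, and constant except for at most $J$ jumps, which occur at arrival times. Define
\[
S=\sum_iX_i(c_i),\qquad\bar S=\sum_i\int_0^{c_i}X_i(t)h_i(t)\,dt.
\]
For every $\theta\in\mathbb R$, with probability at least $1-d(J+1)e^{-\beta}$,
\[
\theta S-(e^\theta-1)\bar S\preceq\beta Z(\infty).
\]
\end{lemma}

\begin{proof}
Replacing $Z$ by $Z+\eta I$ and letting $\eta\downarrow0$, we may assume that $Z$ is invertible. Let
\[
Y(t)=\theta\sum_{i:\,c_i\le t}X_i(c_i)-(e^\theta-1)\sum_i\int_0^{t\wedge c_i}X_i(s)h_i(s)\,ds,
\]
and let $\Phi(t)=\tr\exp\big(Z(t+)^{-1/2}Y(t)Z(t+)^{-1/2}\big)$, so that $\Phi(0)=d$. At time $t$, write $\tilde A=Z(t)^{-1/2}AZ(t)^{-1/2}$ and define the predictable process
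\[
a_i(t)=(e^\theta-1)\tr\big(e^{\tilde Y(t-)}\tilde X_i(t)\big).
\]
Between arrivals, $\Phi'(t)=-\sum_{i:\,c_i>t}a_i(t)h_i(t)$ almost everywhere.

At time $t=c_i$, we first update $Y$. Since $0\preceq\tilde X_i\preceq I$, convexity gives $e^{\theta\tilde X_i}\preceq I+(e^\theta-1)\tilde X_i$. By the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, this update changes $\Phi$ by at most $a_i(t)$.

We then update $Z$. The $j$-th largest eigenvalue of $Z^{-1/2}YZ^{-1/2}$ equals
\[
\max_{\dim W=j}\ \min_{x\in W\setminus\{0\}}\frac{x^TYx}{x^TZx}.
\]
If it is positive after $Z$ increases, it was at least as large before. Every other eigenvalue contributes at most $1$ to $\Phi$. So this update increases $\Phi$ by at most $d$.

Altogether $0\le\Phi(t)\le d(J+1)+M(t)$, where
\[
M(t)=\sum_i\Big(a_i(c_i)\1\{c_i\le t\}-\int_0^{t\wedge c_i}a_i(s)h_i(s)\,ds\Big).
\]
The process $M$ is a local martingale that is bounded below, so it is a supermartingale. Fatou's lemma gives $\E\Phi(\infty)\le d(J+1)$. If the conclusion fails, then $\Phi(\infty)>e^\beta$, and Markov's inequality ends the proof.
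\end{proof}

Take $\theta=1$ and $\theta=-1$, with $d\le n$ and $J\le|E|$. Each of the following bounds then holds with probability at least $1-n^{-5}$:
\begin{align}
S&\preceq2\bar S+\beta Z(\infty),\label{eq:up}\\
\bar S&\preceq2S+2\beta Z(\infty).\label{eq:down}
\end{align}

\subsection{Revealing the edges by increasing cost}

If $P$ is a set of edges and $y=\sum_{g\in P}\pm b_g$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
yy^T\preceq\Big(\sum_{g\in P}c_g\Big)\sum_{g\in P}\frac{b_gb_g^T}{c_g}.
\end{equation}

Let $G_t$ be the subgraph of edges with cost less than $t$, and let $C_e(t)\in(0,\infty]$ be the distance in $G_t$ between the endpoints of $e$. Every path of cost less than $t$ lies in $G_t$. This has three consequences.

First, $C_e<t$ if and only if $C_e(t)<t$, and then $C_e(t)=C_e$. So $\1\{t\le C_e\}$ and $C_e\1\{C_e<t\}$ are predictable.

Second, an edge of $G_t$ is metric in $G_t$ if and only if it is metric in $G$. Hence
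\[
Z(t)=\sum_{g\in E^{\mb}:\,c_g<t}\frac{b_gb_g^T}{c_g}
\]
is predictable, and $Z(\infty)=L^{\mb}$. We use this $Z$ in Lemma~\ref{lem:matrix} unless we specify another. Shortest paths of $G_t$ consist of metric edges, so~\eqref{eq:cs} gives
\begin{equation}
\label{eq:edge}
b_eb_e^T\preceq C_e(t)Z(t)\qquad\text{whenever } C_e(t)<\infty.
\end{equation}

Third, $G_t$ determines the twins of $e$ with cost less than $t$, and their offsets. So $f_e$, $\ell_e$ and $\Lambda_e$ are predictable. Let $f=\{u',v'\}$ be such a twin of $e=\{u,v\}$. The shortest paths from $u$ to $u'$ and from $v$ to $v'$ are disjoint, since otherwise $c_f=C(u',v')\le\ell(e,f)\le c_f/5$. They consist of metric edges of $G_t$, and $\delta_{ef}$ is a signed sum of the vectors $b_g$ along them. Thus~\eqref{eq:cs} gives
\begin{equation}
\label{eq:twin}
\delta_{ef}\delta_{ef}^T\preceq\ell(e,f)Z(t).
\end{equation}

\begin{lemma}
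\label{lem:light}
With probability at least $1-n^{-6}$, we have $w_e\le\beta/c_e$ for all $e\in E$, and
\[
\sum_{e:\,f\text{ is a twin of }e}w_e\le\frac{5\beta}{c_f}\qquad\text{for all } f\in E^{\mb}.
\]
\end{lemma}

\begin{proof}
For each $e$, the first bound fails with probability at most $e^{-\beta}$.

Fix $f=\{u',v'\}\in E$. Let $A(r)$ be the set of edges with one endpoint at distance at most $r$ from $u'$ and the other at distance at most $r$ from $v'$. Let $W(r)=\sum_{e\in A(r)}w_e$. The function $W$ is nondecreasing and right-continuous, and $A(r)$ is determined by the arrivals up to time $r$. Hence $\tau=\inf\{r:rW(r)\ge\beta\}$ is a finite stopping time with $\tau W(\tau)\ge\beta$.

Given the past at time $\tau$, the probability that no edge of $A(\tau)$ has arrived by time $2\tau$ is at most $e^{-\tau W(\tau)}\le e^{-\beta}$. If one has arrived, then $C(u',v')\le\tau+2\tau+\tau$. If moreover $f$ is metric, then $r=c_f/5<\tau$, and so $W(r)<5\beta/c_f$. Every edge of which $f$ is a twin lies in $A(r)$. A union bound over $2|E|\le n^2$ events finishes the proof.
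\end{proof}

For $e\notin E^{\mb}$, let $P_e$ be the shortest path between the endpoints of $e$, and let $f^*_e$ be its most expensive edge. The \emph{window} of $e$ is the interval $(c_{f^*_e},C_e]$. Its length $r_e=C_e-c_{f^*_e}$ is positive because $G$ is simple.

\begin{lemma}
\label{lem:three}
Let $\epsilon\in(0,1]$. On the event of Lemma~\ref{lem:light}, each of the following holds outside a further event of probability at most $n^{-5}$:
\begin{align}
\sum_{e\notin E^{\mb}}w_e\frac{r_e}{C_e}\,b_eb_e^T&\preceq4\beta L^{\mb},\label{eq:window}\\
L&\preceq\kappa\beta L_w+3\beta L^{\mb},\label{eq:L}\\
L_w&\preceq9\beta\epsilon^{-1}L^{\mb}_\epsilon.\label{eq:slack}
\end{align}
\end{lemma}

\begin{proof}
We make three choices of $X_e$. Each is predictable and satisfies $X_e(t)\preceq Z(t)$ by~\eqref{eq:edge}.

(i) Take $X_e(t)=\1\{t\le C_e(t)<\infty\}\,b_eb_e^T/C_e(t)$. If $X_e(c_e)\ne0$, then $e$ is metric and $X_e(c_e)\preceq b_eb_e^T/c_e$. So $S\preceq L^{\mb}$. If $e\notin E^{\mb}$ and $t$ lies in the window of $e$, then $t\le C_e(t)=C_e<c_e$. So $\bar S$ dominates the left side of~\eqref{eq:window}, and~\eqref{eq:down} gives the claim.

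(ii) Take $X_e(t)=\1\{C_e<t\le n^2C_e\}\,b_eb_e^T/t$. Then $\bar S\preceq2\kappa(\log n)L_w$, so~\eqref{eq:up} gives $S\preceq\kappa\beta L_w+\beta L^{\mb}$. An edge with $c_e>n^2C_e$ satisfies $b_eb_e^T/c_e\preceq n^{-2}L^{\mb}$ by~\eqref{eq:cs}. Hence $L\preceq S+2L^{\mb}$, which proves~\eqref{eq:L}.

(iii) Take $X_e(t)=\1\{C_e<t\le(1+\epsilon)C_e\}\,b_eb_e^T/t$. Then $S\preceq L^{\mb}_\epsilon$. Since $\log(1+\epsilon)\ge\epsilon/2$, inequality~\eqref{eq:down} gives
\[
\frac\epsilon2\sum_{e\notin E^{\mb}_\epsilon}w_eb_eb_e^T\preceq\bar S\preceq4\beta L^{\mb}_\epsilon.
\]
The edges of $E^{\mb}_\epsilon$ contribute at most $\beta L^{\mb}_\epsilon$ to $L_w$, by Lemma~\ref{lem:light}. This proves~\eqref{eq:slack}.
\end{proof}

\subsection{Analysis of the correction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Lemmas~\ref{lem:light} and~\ref{lem:three}, with $\epsilon=1$.

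\paragraph{(i) The correction is close to its compensator.}
For $e\in E$, let $X_e(t)=0$ if $\ell_e(t)=\infty$. Otherwise let $f=f_e(t)$ and
\[
X_e(t)=\1\{t\le C_e\}\,\1\{\Lambda_e(t)\le1\}\,\frac{\delta_{ef}\delta_{ef}^T}{\ell_e(t)}.
\]
This process is predictable, and $X_e(t)\preceq Z(t)$ by~\eqref{eq:twin}. Since $c_e\le C_e$ exactly when $e$ is metric, we have $S=T$. For each twin $f$ of $e$, define
\[
\alpha_{ef}=\int_0^{C_e}\1\{f_e(t)=f\}\,\1\{\Lambda_e(t)\le1\}\,\frac{dt}{\ell_e(t)},
\]
and let $T_0=\sum_ew_e\sum_f\alpha_{ef}\,\delta_{ef}\delta_{ef}^T$. Assumption~\ref{ass} gives $T_0\preceq\bar S\preceq\kappa T_0$. By~\eqref{eq:up} and~\eqref{eq:down},
\begin{equation}
\label{eq:T}
T\preceq2\kappa T_0+\beta L^{\mb}\qquad\text{and}\qquad T_0\preceq2T+2\beta L^{\mb}.
\end{equation}
The definition of $\Lambda_e$ gives
\begin{equation}
\label{eq:alpha}
\sum_f\alpha_{ef}=\min\{1,\Lambda_e(C_e)\}.
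\end{equation}
In particular $\alpha_{ef}\le1$, so Lemma~\ref{lem:light} gives
\begin{equation}
\label{eq:twinsum}
\sum_ew_e\sum_f\alpha_{ef}\,b_fb_f^T\preceq5\beta L^{\mb}.
\end{equation}

\paragraph{(ii) Upper bound on $T$.}
We have $\delta_{ef}=\pm b_e\pm b_f$, so $\delta_{ef}\delta_{ef}^T\preceq2b_eb_e^T+2b_fb_f^T$. By~\eqref{eq:alpha} and~\eqref{eq:twinsum}, $T_0\preceq2L_w+10\beta L^{\mb}$. With~\eqref{eq:T}, we obtain
\begin{equation}
\label{eq:Tupper}
T\preceq4\kappa L_w+21\kappa\beta L^{\mb}.
\end{equation}

\paragraph{(iii) Upper bound on $L_w$.}
Split the deleted edges into
\[
E_{\rm long}=\{e\notin E^{\mb}:r_e>c_{f^*_e}/5\},\qquad
E_{\rm short}=\{e\notin E^{\mb}:r_e\le c_{f^*_e}/5\}.
\]
By Lemma~\ref{lem:light}, the metric edges contribute at most $\beta L^{\mb}$ to $L_w$. The edges of $E_{\rm long}$ have $r_e/C_e>1/6$, so by~\eqref{eq:window} they contribute at most $24\beta L^{\mb}$.

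Let $e\in E_{\rm short}$. Removing $f^*_e$ from $P_e$ leaves two paths of total cost $r_e$, one of them possibly empty. Hence $\ell(e,f^*_e)\le r_e$, and $f^*_e$ is a twin of $e$. It follows that $\ell_e(t)\le r_e$ throughout the window of $e$, which has length $r_e$. So $\Lambda_e(C_e)\ge1$, and $\sum_f\alpha_{ef}=1$ by~\eqref{eq:alpha}. Therefore
\[
b_eb_e^T\preceq\sum_f\alpha_{ef}\big(2\delta_{ef}\delta_{ef}^T+2b_fb_f^T\big).
\]
By~\eqref{eq:twinsum}, the edges of $E_{\rm short}$ contribute at most $2T_0+10\beta L^{\mb}$. Adding the three contributions and using~\eqref{eq:T}, we obtain
\begin{equation}
\label{eq:Tlower}
L_w\preceq4T+39\beta L^{\mb}.
\end{equation}

\paragraph{Conclusion.}
Inequalities~\eqref{eq:Tupper} and~\eqref{eq:Tlower} prove~\eqref{eq:structure}. By~\eqref{eq:L}, by~\eqref{eq:slack}, and because $L^{\mb}\preceq L^{\mb}_1\preceq L$,
\[
\frac{L}{K\log n}\preceq L_w+(\log n)L^{\mb}\preceq(K\log n)L.
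\]
This proves~\eqref{eq:main}. The total failure probability is at most $5n^{-5}+n^{-6}\le n^{-3}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for i.i.d.\ uniform costs on $(0,1)$, with $w_e=1$, if the term of $e$ in Algorithm~\ref{algo} is multiplied by $1-c_e$. Here $h_e(t)=1/(1-t)\ge1$, and the upper bound on $h_e$ was used only twice. In step (i) above, the extra factor $1-t$ makes $\bar S=T_0$. In the proof of~\eqref{eq:L}, restrict $X_e$ to $t\le1/2$, where $h_e\le2$. The edges with $c_e>1/2$ contribute at most $2L_w$ to $L$.
\end{remark}

\section{Proofs of the Other Results}

\subsection{Proof of Proposition~\ref{prop:size}}

Let $H=2\lceil\log_2n\rceil$. Keep an arriving edge if its endpoints are not yet joined by a path of at most $H$ kept edges. The kept graph has no cycle of length at most $H$. It therefore has at most $2n$ edges. Otherwise it would have a subgraph of minimum degree at least $3$, in which a ball of radius $H/2$ would contain more than $n$ vertices.

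Let $\tau_e\le c_e$ be the first time at which the endpoints of $e$ are joined by a path of at most $H$ kept edges. Then $C_e\le H\tau_e$, and $e$ is kept if and only if $c_e\le\tau_e$. Apply~\eqref{eq:down} with $d=1$, $Z=1$ and $X_e(t)=\1\{t\le\tau_e\}$. This gives $\sum_ew_e\tau_e\le4n+2\beta$, which proves the first bound.

For the second bound, take $X_e(t)=\1\{t\le2C_e\}$. Then $S=|E^{\mb}_1|$ and $\bar S\le2\kappa\sum_ew_eC_e$, and we apply~\eqref{eq:up}. \qed

\subsection{Proof of Proposition~\ref{prop:hubs}}

Let $a,b$ be the hubs, and let $x_i<y_i$ be the two costs at any other vertex $i$. The pairs $(x_i,y_i)$ are independent, with density $2e^{-x-y}$. Put $s=\sqrt{\log n/n}$. Since $\pr(x_i+y_i\le s)\sim s^2/2$, whp $C(a,b)\le s$.

Let $U$ consist of $a$ and of the vertices whose cheaper edge goes to $a$. Whp $|U|=(1/2+o(1))n$. The cut of $U$ consists of the $n-2$ edges with costs $y_i$. As $\E[1/y_i]=2\log2>1$, its weight is at least $n$ whp.

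When $C(a,b)\le s$, the edge with cost $y_i$ can be metric only if $y_i-x_i\le s$. This event has probability at most $s$, and
\[
\E\Big[\frac{\1\{y_i-x_i\le s\}}{y_i}\Big]\le\int_0^\infty2e^{-y}\,\frac{\min\{y,s\}}{y}\,dy=O\big(s\log(1/s)\big).
\]
The number of such edges and their total weight thus have mean $O(\sqrt n\log^{3/2}n)$. Markov's inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.}
A \emph{gadget} contains a tree made of a path of $k$ edges starting from a root $o$, with $M$ leaves attached to the other end. The tree edges have rate $1$. The gadget also has a bit $\xi$. If $\xi=1$, each of the $M$ leaves is joined to $o$ by a \emph{closing edge} of rate $\lambda$.

We take $N$ gadgets that share only $o$, with independent uniform bits, and attach all remaining vertices to $o$ by edges of rate $1$. It is enough to prove the bound for this random graph, since averaging then gives a fixed choice of the bits.

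Let $P_i$ be the cost of the path of gadget $i$. Let $Q_i$ be the sum of the inverse costs of its closing edges, so that $Q_i=0$ if $\xi_i=0$. Let $x_i$ be the vector that equals the distance from $o$ along the path, equals $P_i$ on the leaves, and vanishes outside the gadget. Then
\begin{equation}
\label{eq:test}
x_i^TLx_i/P_i=1+P_iQ_i.
\end{equation}

The observed part of a gadget depends on that gadget alone. It contains no closing edge if and only if each closing edge $j$ costs more than a threshold $t_j$ determined by the tree. In case (a), $t_j$ is $1+\epsilon$ times the tree distance from $o$ to leaf $j$. In case (b), $t_j$ is the $\ell^p$ norm of the costs on that tree path. The observed graph is connected, so in this situation the whole tree is observed.

Call a gadget \emph{silent} if no closing edge is observed and its tree costs are \emph{typical}, an event of probability $1-o(1)$ specified below. Given the observation, the gadgets are independent. A silent gadget has $\xi=1$ with conditional probability $q/(1+q)\in[q/2,1/2]$, where $q=\exp(-\lambda\sum_jt_j)$. If $\xi=1$, its closing costs are $t_j+Y_j/\lambda$, with $Y_j$ independent and $\Exp(1)$.

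We now choose the parameters, and numbers $q_0$ and $Q_0$, so that $Nq_0\to\infty$ and the following holds for large $n$:
\begin{equation}
\label{eq:silent}
\text{every silent gadget has } q\ge q_0 \text{ and } \pr(Q\ge Q_0\mid\text{observation},\,\xi=1)\ge1/2.
\end{equation}

\paragraph{Case (a).}
Take $k=\lfloor(\log n)/16\rfloor$, $M=N=\lfloor\sqrt n/2\rfloor$ and $\lambda=1/M$. The tree is typical if $k/2\le P\le2k$ and the costs of its leaf edges have average at most $2$ and maximum at most $2\log n$. Then $q\ge e^{-4k-4}\ge q_0:=e^{-4}n^{-1/4}$ and $t_j\le5\log n$. So $Q\ge\sum_j(5\log n+MY_j)^{-1}$. This sum has mean at least $e^{-1}\log(M/(5\log n))$ and variance at most $1/(5\log n)$. Chebyshev's inequality gives~\eqref{eq:silent} with $Q_0=(\log n)/10$.

\paragraph{Case (b).}
Take $M=1$, $N=\lceil\log n\rceil$, $k=\lfloor n/N\rfloor-2$ and $\lambda=k^{-1/p}$. Let $B=(2\Gamma(p+1))^{1/p}$. The tree is typical if $P\ge k/2$ and $t_1\le Bk^{1/p}$. Since $\pr(Y_1\le1)>1/2$, \eqref{eq:silent} holds with $q_0=e^{-B}$ and $Q_0=k^{-1/p}/(B+1)$.

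\paragraph{Conclusion.}
Whp at least $N/3$ gadgets are silent. Write $\Psi$ for the output of the estimator. Sort the silent gadgets by $\psi_i=x_i^T\Psi x_i/P_i$, and split them into a lower half and an upper half. This split is a function of the observation.

By conditional independence and~\eqref{eq:silent}, whp the upper half contains a gadget $j$ with $\xi_j=0$, and the lower half contains a gadget $i$ with $Q_i\ge Q_0$. Suppose that $a\Psi\preceq L\preceq aD\Psi$. Then~\eqref{eq:test} gives $a\psi_j\le1$, and so
\[
kQ_0/2\le1+P_iQ_i\le aD\psi_i\le aD\psi_j\le D.
\]
The left side has order $\log^2n$ in case (a) and $(n/\log n)^{1-1/p}$ in case (b). \qed

\subsection{Proof of Theorem~\ref{thm:sparsifier}}

The lower bounds on $L$ hold because we only delete edges. Part (b) follows from~\eqref{eq:L} and~\eqref{eq:slack}. For part (a), by~\eqref{eq:L} it suffices to prove that whp
\begin{equation}
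\label{eq:goal}
L_w\preceq K\min\{\sqrt n,\,1+\Delta C_{\max}\}\,\beta L^{\mb}.
\end{equation}

Let $F\subseteq E_{\rm short}$. For $e\in F$, the vector $b_e$ is $\pm b_{f^*_e}$ plus a signed sum over $P_e\setminus\{f^*_e\}$, and $f^*_e$ is a twin of $e$. By Lemma~\ref{lem:light} and~\eqref{eq:cs},
\[
\sum_{e\in F}w_eb_eb_e^T\preceq10\beta L^{\mb}+2R_F,
\qquad\text{where}\quad
R_F=\sum_{e\in F}w_er_e\sum_{g\in P_e\setminus\{f^*_e\}}\frac{b_gb_g^T}{c_g}.
\]
Suppose that $r_e/C_e\ge\sigma$ for all $e\in E_{\rm short}\setminus F$. We bound these edges by~\eqref{eq:window}, and we bound $E^{\mb}$ and $E_{\rm long}$ as in the proof of Theorem~\ref{thm:main}. This gives
\begin{equation}
\label{eq:split}
L_w\preceq(35+4/\sigma)\beta L^{\mb}+2R_F.
\end{equation}

First take $\sigma=n^{-1/2}$ and $F=\{e\in E_{\rm short}:r_e<\sigma C_e\}$. By Proposition~\ref{prop:size},
\[
R_F\preceq\sigma\Big(\sum_ew_eC_e\Big)L^{\mb}\preceq K\sqrt n\,\beta L^{\mb}.
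\]
This gives the first term of the minimum in~\eqref{eq:goal}.

Next take $\rho=1/(\kappa\Delta)$, $\sigma=\rho/C_{\max}$ and $F=\{e\in E_{\rm short}:r_e<\rho\}$. The costs stochastically dominate independent $\Exp(\kappa w_e)$ variables. So the number of vertices in a ball of radius $\rho$ is dominated by a Yule process with birth rate $\kappa\Delta$ at time $\rho$, which is geometric with mean $\exp(1)$. Whp all these balls have at most $2\beta$ vertices.

Fix $g\in E^{\mb}$. If $e\in F$ and $g\in P_e\setminus\{f^*_e\}$, then some endpoint of $e$ is within distance $\rho$ of both endpoints of $g$. The total rate of such edges $e$ is thus at most $2\beta\Delta$. Hence $R_F\preceq2\beta\Delta\rho L^{\mb}\preceq2\beta L^{\mb}$, and~\eqref{eq:split} gives the second term of the minimum. \qed

\subsection{Proof of Theorem~\ref{thm:snapshots}}

Let $\gamma=\epsilon/10$ and $\mu_e=\E C_e$. By~\cite{lpp}, $\mu_e$ is at least the effective resistance $b_e^TL_w^+b_e$, where $L_w^+$ is the pseudoinverse. So $b_eb_e^T\preceq\mu_eL_w$.

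With exponential costs, the ball around a vertex grows as a Markov process, and starting from a larger set can only shorten the time needed to reach a target. Hence $\pr(C_e>t+t')\le\pr(C_e>t)\pr(C_e>t')$. With Markov's inequality, this gives $\pr(C_e>2j\mu_e)\le2^{-j}$ for every integer $j\ge1$. By Bernstein's inequality for subexponential variables, whp
\[
\nu_e:=\frac1{s\mu_e}\sum_jC^{(j)}_e\in[1-\gamma,1+\gamma]\qquad\text{for all } e\in E.
\]

Apply Lemma~\ref{lem:matrix} to all the costs $c_e^{(j)}$, with $Z=L_w/s$, $J=0$ and
\[
X_{e,j}(t)=\1\{t\le C_e^{(j)}\}\,\frac{b_eb_e^T}{s\mu_e}.
\]
Then $S=\sum_e\nu_e\widehat w_eb_eb_e^T$ and $\bar S=\sum_e\nu_ew_eb_eb_e^T$. Take $\theta=\pm\gamma$ and use $e^\theta-1-\theta\le\theta^2$. Whp
\[
\pm(S-\bar S)\preceq\gamma\bar S+\frac{\beta}{\gamma s}L_w\preceq3\gamma L_w.
\]
Thus $(1-4\gamma)L_w\preceq S\preceq(1+4\gamma)L_w$. Since $(1-\gamma)L_{\widehat w}\preceq S\preceq(1+\gamma)L_{\widehat w}$, the theorem follows. \qed

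\subsection{Proof of Corollary~\ref{cor:clustering}}

Let $U$ be the matrix with columns $\chi_{\Gamma_a}/\sqrt{|\Gamma_a|}$, and let the columns of $\widehat U$ be the first $k$ orthonormal eigenvectors of $\hL$. Since $\hL\succeq\lambda_{k+1}(\hL)(I-\widehat U\widehat U^T)$,
\[
\eta:=\|(I-\widehat U\widehat U^T)U\|_F^2\le\frac{\RCut_{\hL}(z)}{\lambda_{k+1}(\hL)}.
\]

\paragraph{(i) Bounding $\eta$.}
We claim that whp $\eta\le K(\log^2n)\RCut_A(z)/\lambda_{k+1}(A)$. For $A=L$ this follows from~\eqref{eq:main}. For $A=L_w$ it follows from~\eqref{eq:structure}, once we show that whp $\RCut_L(z)\le K(\log n)\RCut_{L_w}(z)$.

We may assume that $k\ge2$. Then $\RCut_L(z)/\RCut_{L_w}(z)=\sum_eY_e$, where $Y_e=a_e/(w_ec_e)$ and the numbers $a_e\ge0$ are deterministic with sum $1$. The $Y_e$ are independent, and $\pr(Y_e>y)\le\kappa a_e/y$. With probability at least $1-\kappa/\log n$, none of them exceeds $\log n$. The sum $\sum_e\min\{Y_e,\log n\}$ has mean at most $1+\kappa\int_{n^{-2}}^{\log n}dy/y\le1+3\kappa\log n$, and variance at most $2\kappa\log n$. Chebyshev's inequality proves the claim.

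\paragraph{(ii) From $\eta$ to the loss.}
The singular value decomposition of $U^T\widehat U$ gives an orthogonal matrix $O$ with $\|\widehat U-UO\|_F^2\le2\eta$. The matrix $UO$ has $k$ distinct rows, at mutual distance at least $\sqrt{2/n_{\max}}$.

Let $W$ be the matrix whose row $u$ is the center assigned to $u$ by $k$-means. Then $\|W-\widehat U\|_F^2\le4\eta$, and so $\|W-UO\|_F^2\le12\eta$. Call a vertex \emph{bad} if its row of $W-UO$ has squared norm at least $1/(2n_{\max})$, and \emph{good} otherwise. There are at most $24\eta n_{\max}$ bad vertices, and good vertices from different clusters have different centers.

If $24\eta n_{\max}<n_{\min}$, every cluster contains a good vertex. As there are only $k$ centers, $\hat z$ then agrees with $z$ on all good vertices, up to a permutation of the labels. Otherwise $24\eta n_{\max}/n_{\min}\ge1$. In both cases $\loss(z,\hat z)\le24\eta\,n_{\max}/n_{\min}$. \qed

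\end{document}
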